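# The Kesten–Stigum Threshold for Community Recovery with Prescribed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *weak recovery* of communities in sparse random graphs whose degree sequence is fixed in advance. We consider two families: *block models with prescribed degrees*, which include the degree-regular block model, and *noisy random lifts*, together with noisy equitable block models. Our first result is a computational lower bound. Below the Kesten–Stigum threshold, every polynomial of degree $n^{\delta}$ in the adjacency matrix has vanishing correlation with the communities. Earlier low-degree lower bounds for block model recovery use independence of the edges given the communities, and earlier lower bounds against restricted algorithms on regular graphs concern detection. Our second result is a polynomial-time algorithm for weak recovery above the threshold. For the degree-regular block model this was left open by Banks, Mohanty, and Raghavendra (2021). We assume throughout that degrees are bounded and that all edge affinities are positive.

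## 1 Introduction

The stochastic block model is the standard setting for studying the computational limits of graph clustering. It was predicted in [DKMZ11] that efficient algorithms can find a partition correlated with the planted one exactly above the *Kesten–Stigum (KS) threshold*. Algorithms attaining the threshold are known [Mas14, MNS18, AS18]. Sohn and Wein [SoW25] proved that below it, no polynomial of degree $n^{\delta}$ correlates with the communities.

In these results the edges are independent given the communities. Several important models instead fix every degree. The microcanonical block model used in network analysis does so, in order that degree heterogeneity not be mistaken for community structure [Pei17]. Its regular case is the *degree-regular block model* of [BMR21]. The *equitable block model* [BBK+21] and *random lifts* [KY24] go further and prescribe how many neighbours each vertex has in each community. This rigidity moves the predicted threshold, by a factor approaching four in the degree.

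For the degree-regular block model, [BMR21] gave an algorithm for detection above the KS threshold and left recovery open. They also noted the lack of evidence for hardness below the threshold. The evidence given there and in later work concerns detection.

*Our first main result* (Theorem 3.1) is a low-degree lower bound for recovery, valid throughout the region below the KS threshold, for a general class of models with prescribed degrees. It holds for simple graphs with exactly prescribed community sizes and edge counts. To our knowledge it is the first such bound for any model with prescribed degrees.

*Our second main result* is a matching algorithm. Together the two locate the low-degree recovery threshold for block models with prescribed degrees (Theorem 3.2). For noisy lifts and equitable models they give a critical noise level separating easy from hard (Theorem 3.3).

The lower bound uses no basis of polynomials on graphs. We reveal so much of the instance that the remaining randomness is a broadcast process on a tree, and each edge of the graph depends on at most one leaf of that tree. A low-degree function of the graph then becomes a low-degree function of the leaves.

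### 1.1 Relation to Prior Work

**Detection in regular graphs.** Lower bounds against the local statistics hierarchy were proved in [BMR21, BBK+21, KY24]. Yu [Yu26] recently ruled out low-degree symmetric polynomial threshold functions for detecting noisy lifts. Such results do not directly bound the accuracy of polynomial estimators, whose norm must be measured under the planted distribution.

**Low-degree lower bounds for estimation.** The framework is due to [SW22]. The sharp bound of [SoW25] expands the estimator in underlying independent variables, and [CGGV25] constructs almost orthonormal bases for models with conditionally independent edges. Conditional hardness of recovery has also been derived from versions of the low-degree conjecture [DHSS25, Li26]. We discard a rare event inside a low-degree argument, as was done for testing in [BEH+22, CGH+22].

**Broadcasting on trees.** Comparing a block model with a tree is the classical way to prove that recovery is *impossible* [MNS15]. That argument needs all functions of the leaves to be uninformative, which can fail below the KS threshold. Low-degree functions of the leaves were studied in [KM22]. Huang and Mossel [HM24, HM25] proved that they fail below the KS threshold, up to degree exponential in the depth.

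Our Proposition 5.1 is a version of their theorem for random trees and dependent siblings, and the idea of inducting on the degree by doubling comes from their work. We give a short proof that uses positivity of the channel, which they do not assume. The transfer from trees to graphs (Proposition 5.2) appears to be new.

**Algorithms.** Recovery in the noiseless equitable model with two communities was studied in [BDG+16]. Our estimator is the self-avoiding walk polynomial of [HS17], evaluated as there by colour coding [AYZ95]. Our contribution is its analysis under exact degree and edge-count constraints.

### Notation

Asymptotic notation refers to $n\to\infty$ with the model parameters fixed. The letter $C$ denotes a constant that depends only on those parameters and may change from line to line. We write $(r)_f=r(r-1)\cdots(r-f+1)$, and we identify a graph with its adjacency matrix.

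## 2 Getting Started

### 2.1 Setup and Objectives

**Configurations.** Fix finitely many positive degrees $d\le\Delta$, where $\Delta\ge2$, with proportions $\alpha_d>0$. Each vertex $x\in[n]$ has a known degree $d_x$, and $n_d=\alpha_dn+O(\sqrt n)$ vertices have degree $d$. Vertex $x$ owns $d_x$ *points* (half-edges), and $m=\sum_xd_x$ is even.

A *configuration* consists of a perfect matching $X$ of the points and a label $\sigma_u$ from a finite set $\mathcal A$ for each point $u$. The labels at $x$ form its *pattern* $\sigma_x\in\mathcal A^{d_x}$. The matching defines a multigraph $G$, and only $G$ is observed.

**Planted distribution.** The parameters are:

- a positive probability vector $\pi$ on $\mathcal A$;
- for each $d$, an exchangeable distribution $\nu_d$ on $\mathcal A^d$ with marginals $\pi$ (we write $\nu(s)=\nu_d(s)$);
- a symmetric matrix $W$ with *positive* entries and $\sum_bW(a,b)\pi_b=1$ for all $a$.

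The *profile* of a configuration records the number $n_s$ of vertices with pattern $s$, and the number $m_{ab}$ of points with label $a$ whose partner has label $b$. It is *typical* if $n_s=0$ whenever $\nu(s)=0$, and
$$|n_s-n_d\nu_d(s)|\le n^{2/3},\qquad |m_{ab}-m\pi_a\pi_bW(a,b)|\le n^{2/3}.$$
Fix a realizable typical profile. Let $\mathbb P^\star$ be uniform over the configurations with that profile, and let $\mathbb P$ be $\mathbb P^\star$ conditioned on $G$ being simple. All our bounds are uniform in the profile.

**Block model with prescribed degrees.** Here the labels are communities, and $\nu_d$ gives mass $\pi_a$ to the pattern $(a,\dots,a)$. Thus $G$ is a uniform simple graph with given degrees and given numbers of edges between the hidden communities. With a single degree this is the model of [BMR21].

**Noisy lifts and equitable models.** Let $H$ be a $d$-regular multigraph on $q\ge2$ vertices, where $d\ge3$ and a loop counts once. Split $[n]$ uniformly into $q$ equal communities.

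- In a *lift*, the labels are the directed edges of $H$, and a loop is its own reverse. A vertex in community $i$ receives the $d$ edges leaving $i$.
- In the *equitable model*, the labels are the pairs $(i,j)$ with $H_{ij}>0$. A vertex in community $i$ receives $H_{ij}$ copies of $(i,j)$.

In both cases the labels are placed in random order, and points of label $a$ are matched uniformly to points of the reversed label $\bar a$. For a fixed $\varepsilon\in(0,1)$, we then dissolve $\lfloor\varepsilon m/2\rfloor$ random pairs and rematch their points uniformly. Finally we condition on simplicity.

Before this conditioning, the configuration is uniform given its profile, by symmetry. The counts have variance $O(n)$. So with probability $1-O(n^{-1/3})$ the profile is typical for
$$W(a,b)=(1-\varepsilon)\mathbf 1\{b=\bar a\}/\pi_a+\varepsilon .$$

**Weak recovery.** An algorithm achieves *weak recovery* if it outputs a unit vector $v\in\mathbb R^n$ with $\mathbb E\langle v,\Phi\rangle^2=\Omega(n)$. Here $\Phi_x$ is some fixed mean-zero function of the community of $x$.

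### 2.2 Estimation and the Low-Degree Framework

Call $\psi$ a *centred target* at $x$ if $|\psi|\le1$ and $\psi$ has mean zero under $\nu_{d_x}$. Following [SW22], we measure a polynomial estimator $f$ by its correlation
$$|\mathbb E[f\,\psi(\sigma_x)]|\big/\sqrt{\mathbb E f^2}.$$
Symmetry between the communities can make this zero for trivial reasons. We therefore let the coefficients of $f$ depend arbitrarily on the patterns $\sigma_U$ of a set $U$ of other vertices. Taking $|U|=1$ covers the usual task of estimating whether two vertices lie in the same community.

Our lower bound is an unconditional statement about polynomials. It is only evidence about general algorithms, and unrestricted forms of the low-degree conjecture are false [Mao26].

## 3 Main Results

### 3.1 The General Lower Bound

Let $p_d=d\alpha_d/\sum_{d'}d'\alpha_{d'}$ be the size-biased degree distribution, and let $b=\sum_dp_d(d-1)$. Labels cross an edge, or a vertex of degree $d\ge2$, according to the stochastic matrices
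$$T(a,c)=W(a,c)\pi_c,\qquad V_d(a,c)=\nu_d(s_2=c\mid s_1=a).$$
Both preserve $\pi$. Put
$$R_d=TV_d-\mathbf 1\pi^\top,\qquad K=\sum_{d\ge2}p_d(d-1)\,R_d\otimes R_d .$$
The *KS parameter* $\kappa$ is the spectral radius of $K$.

**Theorem 3.1.** *If $\kappa<1$, there is $\delta>0$ such that the following holds for large $n$. Let $x$ be a vertex, $\psi$ a centred target at $x$, and $U\not\ni x$ a set of at most $n^{0.9}$ vertices. If $f(G,\sigma_U)$ is a polynomial of degree at most $n^\delta$ in $G$, then*
$$|\mathbb E_{\mathbb P}[f\,\psi(\sigma_x)]|\le n^{-\delta}\sqrt{\mathbb E_{\mathbb P}f^2}.$$

When this conclusion holds we say that recovery is *low-degree hard*. The theorem extends to a random profile that is typical with probability $1-n^{-\Omega(1)}$. To see this, apply it to each typical profile and bound the remaining contribution by Cauchy–Schwarz.

### 3.2 Block Models with Prescribed Degrees

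**Theorem 3.2.** *Consider the block model with prescribed degrees, and let $\lambda$ be the spectral radius of $T-\mathbf 1\pi^\top$.*

*(a) (Easy) If $b\lambda^2>1$, a randomized polynomial-time algorithm achieves weak recovery. Moreover, there are polynomials $M_{xy}(G)$ of degree $O(\log n)$ with $\mathbb EM_{xy}^2=O(1)$ and $\sum_{x\ne y}\mathbb E[M_{xy}\Phi_x\Phi_y]=(1+o(1))n^2$.*

*(b) (Hard) If $b\lambda^2<1$, recovery is low-degree hard.*

For $d$-regular graphs the threshold is $(d-1)\lambda^2=1$. Appendix B gives parameters in case (b) for which exhaustive search succeeds, so the hard region does contain a computational-statistical gap.

### 3.3 Noisy Lifts and Equitable Models

**Theorem 3.3.** *Consider the noisy lift or noisy equitable model. Let $\lambda_H$ be an eigenvalue of $H$ on $\mathbf 1^\perp$ of largest modulus. Let $\mu$ be a root of $\mu^2-\lambda_H\mu+d-1=0$ of largest modulus.*

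*(a) (Easy) If $(1-\varepsilon)^2|\mu|^2>d-1$, a randomized polynomial-time algorithm achieves weak recovery.*

*(b) (Hard) If $(1-\varepsilon)^2|\mu|^2<d-1$, recovery is low-degree hard.*

If $H$ is Ramanujan then $|\mu|^2=d-1$, so recovery is low-degree hard at every positive noise level. This is the low-degree recovery counterpart of the detection conjectures in [BBK+21, KY24], for the noise model above.

We do not treat the critical case $\kappa=1$. Nor do we treat matrices $W$ with zero entries, such as planted proper colourings.

## 4 Background on the Pairing Model

Let $m_a=\sum_bm_{ab}$. Given $\sigma$, the number of matchings with the prescribed counts is
$$\frac{\prod_am_a!}{\prod_{a<b}m_{ab}!\,\prod_a2^{m_{aa}/2}(m_{aa}/2)!}.$$
Now prescribe the patterns on a vertex set $Y$, and let $F$ be a partial matching of the points of $Y$. The $\mathbb P^\star$-probability that these patterns occur and $F\subseteq X$ is therefore
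$$\frac{\prod_s(n_s)_{k_s}}{\prod_d(n_d)_{k_d}}\cdot\frac{\prod_{a<b}(m_{ab})_{f_{ab}}\prod_a2^{f_{aa}}(m_{aa}/2)_{f_{aa}}}{\prod_a(m_a)_{f_a}}.\tag{4.1}$$
Here $k_s$ and $k_d$ count the vertices of $Y$ by pattern and by degree. The numbers $f_{ab}$ and $f_a$ count the pairs and the points of $F$ by label.

**Lemma 4.1.** *Under $\mathbb P^\star$ the following hold.*

*(a) If $|Y|\le n^{0.1}$, then (4.1) equals*
$$\big(1+O(|Y|n^{-1/3})\big)\prod_{y\in Y}\nu(\sigma_y)\prod_{uv\in F}\frac{W(\sigma_u,\sigma_v)}m.$$

*(b) Given $\sigma$ and any $o(n)$ pairs of $X$, any further specified pair is present with probability $O(1/n)$.*

*(c) $G$ is simple with probability $\Omega(1)$.*

*Proof.* Parts (a) and (b) follow factor by factor from (4.1), since all nonzero counts are $\Theta(n)$.

For (c) we use the method of moments, as in [Bol80]. Consider the $k$th factorial moment of the number of loops and double edges. By (a), tuples on disjoint vertex sets contribute $\vartheta^k+o(1)$ for a constant $\vartheta$. Every other tuple has more pairs than vertices, so by (b) these tuples contribute $O(1/n)$. The number is therefore asymptotically Poisson with mean $\vartheta$. ∎

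In particular, $\mathbb P\le C\,\mathbb P^\star$.

## 5 Proof Roadmap for Theorem 3.1

### 5.1 The Broadcast Process

Let $\mathcal T$ be a tree of depth at most $\ell$ rooted at $x$, with a degree specified for each vertex. All points are paired along tree edges, except the outward points of the vertices at depth $\ell$. These form the *boundary* $\partial$.

A *state* $\tau$ consists of a pattern of positive $\nu$-mass at each vertex and a *leaf* $z_i\in\mathcal A$ for each $i\in\partial$. In the graph, $z_i$ will be the label of the partner of $i$. The broadcast law is
$$\mu_{\mathcal T}(\tau)=\prod_{y\in\mathcal T}\nu(\sigma_y)\prod_{\text{tree pairs }uv}W(\sigma_u,\sigma_v)\prod_{i\in\partial}W(\sigma_i,z_i)\pi_{z_i}.\tag{5.1}$$
Equivalently, draw the root pattern from $\nu$, pass labels across edges using $T$, and complete each pattern from $\nu$ given its first label.

A function of $z$ has *degree at most $D$* if it is a sum of functions of at most $D$ leaves each. Let $\mathrm{Corr}_D(\mathcal T)$ be the largest correlation under $\mu_{\mathcal T}$ between such a function and a centred target at the root. In the *Galton–Watson tree*, the root has degree $d_x$ and the other degrees are drawn independently from $(p_d)$.

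### 5.2 The Two Key Propositions

**Proposition 5.1.** *If $\kappa<1$, there are constants $r$ and $C$ such that, for all $D\ge1$ and all multiples $\ell$ of $r$, the Galton–Watson tree satisfies*
$$\mathbb E\,\mathrm{Corr}_D(\mathcal T)^2\le CD^C2^{-\ell/r}.$$

**Proposition 5.2.** *Suppose $\Delta^{\ell+2}\le n^{0.01}$. After adding auxiliary randomness, the probability space of $\mathbb P$ can be partitioned into classes, some of them called good, with the following properties.*

*(i) The good classes have total probability $1-O(n^{-0.09})$.*

*(ii) On a good class, the depth-$\ell$ neighbourhood of $x$ is a fixed tree $\mathcal T$, the patterns $\sigma_U$ are constant, and each entry of $G$ is a function of at most one leaf.*

*(iii) Given a good class, every state $\tau$ has probability $(1+O(n^{-0.04}))\,\mu_{\mathcal T}(\tau)$.*

It matters that (iii) holds for every state, however unlikely. Closeness in total variation would not control the norm of a polynomial.

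### 5.3 Putting it Together

*Proof of Theorem 3.1.* Let $\ell$ be the largest multiple of $r$ allowed in Proposition 5.2, so that $\ell=\Theta(\log n)$. Let $f$ have degree at most $D$. On a good class $\mathcal C$, property (ii) makes $f$ a function of $z$ of degree at most $D$. By (iii),
$$|\mathbb E[f\psi(\sigma_x)\mid\mathcal C]|\le C\big(\mathrm{Corr}_D(\mathcal T)+n^{-0.04}\big)\sqrt{\mathbb E[f^2\mid\mathcal C]}.$$
On the other classes we use $|\psi|\le1$. Cauchy–Schwarz and (i) give
$$\mathbb E[f\psi(\sigma_x)]^2\le C\Big(\mathbb E\big[\mathrm{Corr}_D(\mathcal T)^2\,\mathbf 1_{\rm good}\big]+n^{-0.08}\Big)\,\mathbb Ef^2 .$$

It remains to compare $\mathcal T$ with the Galton–Watson tree. Sum Lemma 4.1(a) over the patterns, using $W\pi=\mathbf 1$. This shows that a given embedded tree with $k\le n^{0.01}$ pairs is present with probability $(1+o(1))m^{-k}$. A non-root vertex of degree $d$, together with its entry point, can be embedded in at most $dn_d=(1+O(n^{-1/2}))p_dm$ ways. So under $\mathbb P$, each ordered tree shape has at most $C$ times its Galton–Watson probability.

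By Proposition 5.1, the expectation in the last display is at most $CD^Cn^{-\Omega(1)}$. Take $D=n^\delta$ with $\delta$ small. ∎

## 6 Remaining Proofs from Section 5: Polynomials on the Tree

### 6.1 Preliminaries

A *branch* of height $h$ is the part of the process below one point. It takes an input label $a$ and draws $c\sim T(a,\cdot)$. If $h=0$, then $c$ is its only leaf. Otherwise $c$ is the first label of a vertex of some degree $d$, whose other labels are the inputs of $d-1$ branches of height $h-1$.

Fix the shape of a branch. Let $\mu^a$ be the law of its leaves given input $a$, and let $\mu=\sum_a\pi_a\mu^a$. If $w\le1\le\bar w$ are the smallest and largest entries of $W$, then
$$w\mu\le\mu^a\le\bar w\mu.\tag{6.1}$$
Put $\rho^a=d\mu^a/d\mu-1$. Let $\mathcal P_k\subseteq L^2(\mu)$ be the space of functions of degree at most $k$, and define
$$\xi(k,k')=\max_a\ \sup\big\{|\mathbb E_\mu[g\,\rho^ag']|:\ g\in\mathcal P_k,\ g'\in\mathcal P_{k'},\ \|g\|_\mu,\|g'\|_\mu\le1\big\}.$$
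This quantity is symmetric, nondecreasing in each argument, and at most $\bar w$. With $k_s=2^s-1$, set
$$\xi_{2s}=\xi(k_s,k_s),\qquad \xi_{2s-1}=\xi(k_s,k_{s-1}).$$
Then $0=\xi_0\le\xi_1\le\cdots$.

### 6.2 The Recursion

Cut a branch of height $h+r$ after $r$ generations. This leaves $B\le\Delta^r$ sub-branches of height $h$, with inputs $a_1,\dots,a_B$. We mark their quantities with a subscript $i$. Let
$$\theta_i=\max_a\sum_c\big|\Pr(a_i=c\mid\text{input }a)-\pi_c\big|.$$

**Lemma 6.1.** *There is a constant $C_r$, independent of $h$ and $j$, such that for every $j\ge1$,*
$$\xi_j\le\frac2w\Big(\sum_i\theta_i^2\,\xi_{i,j}^2\Big)^{1/2}+C_r\max_i\xi_{i,j-1}.$$

The key feature is that the leading constant does not depend on $r$.

*Proof.* If $B=0$, both sides are zero. Let $\eta=\max_i\xi_{i,j-1}$. We may assume $\eta\le1/(2B)$, since otherwise a large $C_r$ makes the claim trivial.

Put $s=\lceil j/2\rceil$, $k=k_s$ and $k_-=k_{s-1}$, so that $k=2k_-+1$. Take $g\in\mathcal P_k$ and $g'\in\mathcal P_{k'}$ of $\mu$-norm at most one, where $k'=k_-$ for odd $j$ and $k'=k$ for even $j$. We work in the product measure $\mu_\otimes=\bigotimes_i\mu_i$. Given their inputs the sub-branches are independent, so (6.1) gives $\mu\ge w^B\mu_\otimes$. Hence
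$$\|g\|_\otimes,\ \|g'\|_\otimes\le w^{-B/2}.\tag{6.2}$$

**Decomposition.** Let $P_i$ be the orthogonal projection onto $\mathcal P_{i,k_-}$ in the $i$th tensor factor, and let $Q_i=I-P_i$. A set of at most $k$ leaves has more than $k_-$ leaves in at most one sub-branch. So $Q_iQ_{i'}g=0$ for $i\ne i'$, and we obtain an orthogonal decomposition
$$g=g_0+\sum_{i=1}^Bg_i,\qquad g_0=P_1\cdots P_Bg,\qquad g_i=Q_ig.$$
The function $g_0$ has degree at most $k_-$ in every factor. For $i\ge1$, the function $g_i$ has degree at most $k$ in factor $i$ and at most $k_-$ in the others. Decompose $g'$ in the same way. For odd $j$ we have $g'=g'_0$.

**Norms of the pieces.** We claim that
$$\sum_{i\ge1}\|g_i\|_\otimes^2\le\frac2w,\qquad\sum_{i\ge1}\|g'_i\|_\otimes^2\le\frac2w,\qquad\text{and}\quad\|g'_0\|_\otimes^2\le2\ \text{ for odd }j.\tag{6.3}$$
Fix inputs $\mathbf a=(a_1,\dots,a_B)$, and let $\|\cdot\|_{\mathbf a}$ be the norm of $\bigotimes_i\mu_i^{a_i}$. The quadratic form of $\mu_i^{a_i}$ is at least $w$ times that of $\mu_i$ on all functions. On $\mathcal P_{i,k_-}$ it is at least $1-\eta$ times that of $\mu_i$.

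Inequalities between positive semidefinite forms tensorize, and $(1-\eta)^B\ge1/2$. Therefore
$$\|u\|_{\mathbf a}^2\ge\tfrac w2\|u\|_\otimes^2\tag{6.4}$$
whenever $u$ has degree at most $k_-$ in all factors but one. If there is no exceptional factor, the constant is $1/2$. Averaging this version over $\mathbf a$ gives the last claim in (6.3).

Next let $Q_i^{\mathbf a}$ be the analogue of $Q_i$ for the measure $\bigotimes_i\mu_i^{a_i}$. The decomposition above applies to this product measure as well. So $\|g\|_{\mathbf a}^2\ge\sum_i\|Q_i^{\mathbf a}g\|_{\mathbf a}^2$, and (6.4) applies to each $Q_i^{\mathbf a}g$. The difference $g-Q_i^{\mathbf a}g$ has degree at most $k_-$ in factor $i$, so $Q_iQ_i^{\mathbf a}g=g_i$. Thus
$$\|g\|_{\mathbf a}^2\ge\frac w2\sum_i\|Q_i^{\mathbf a}g\|_\otimes^2\ge\frac w2\sum_i\|g_i\|_\otimes^2 .$$
The left side averages to $\|g\|_\mu^2\le1$. The same argument applies to $g'$, and (6.3) follows.

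**Expansion.** Let $\mathsf E^a$ denote expectation over $\mathbf a$ given the input $a$, and let $\mathsf E=\sum_a\pi_a\mathsf E^a$. The density of $\mu^a$ with respect to $\mu_\otimes$ is $\mathsf E^a\prod_i(1+\rho_i^{a_i})$. Hence
$$\mathbb E_\mu[g\rho^ag']=\sum_{\emptyset\ne I\subseteq[B]}\ \sum_{p,p'=0}^B(\mathsf E^a-\mathsf E)\Big\langle g_p,\ \prod_{i\in I}\rho_i^{a_i}\,g'_{p'}\Big\rangle_\otimes .$$
Operator norms multiply under tensor products. So each inner product is bounded in absolute value by $\|g_p\|_\otimes\|g'_{p'}\|_\otimes$ times one factor $\xi_i(\cdot,\cdot)$ for each $i\in I$. The arguments of that factor are the degree bounds of $g_p$ and $g'_{p'}$ in factor $i$.

For odd $j$, this factor is at most $\eta$ unless $i=p$. For even $j$, it is at most $\eta$ unless $i=p=p'$. By (6.2), all terms containing a factor at most $\eta$ contribute at most $C_r\eta$ together.

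The remaining terms have $I=\{i\}$ and $p=i$, with $p'=0$ for odd $j$ and $p'=i$ for even $j$. Their total is at most
$$\sum_i\theta_i\,\xi_{i,j}\,\|g_i\|_\otimes\|g'_{p'}\|_\otimes .$$
By (6.3) we have $\|g'_{p'}\|_\otimes\le\sqrt{2/w}$. Cauchy–Schwarz and the first bound in (6.3) finish the proof. ∎

### 6.3 Proof of Proposition 5.1

Suppose the path to sub-branch $i$ passes through degrees $d_1,\dots,d_r$. Then $\theta_i\le C\|R_{d_1}\cdots R_{d_r}\|_F$. For a Galton–Watson branch it follows that
$$\mathbb E\sum_i\theta_i^2\le C\sum_{d_1,\dots,d_r}\prod_{t=1}^rp_{d_t}(d_t-1)\,\|R_{d_1}\cdots R_{d_r}\|_F^2=C\sum_{a,c}K^r\big((a,a),(c,c)\big).$$
Since $\kappa<1$, we can fix $r$ so that this is at most $w^2/32$.

Let $E_{t,j}=\mathbb E\,\xi_j^2$ for a Galton–Watson branch of height $rt$. The shapes of the sub-branches are independent of the top $r$ generations. Squaring Lemma 6.1 therefore gives, for some constant $C'\ge1$,
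$$E_{t+1,j}\le\tfrac14E_{t,j}+C'E_{t,j-1}.$$
We also have $E_{t,0}=0$ and $E_{0,j}\le\bar w^2$. Induction on $t$ yields $E_{t,j}\le\bar w^2\,2^{-t}(4C')^j$. Taking $j=2\lceil\log_2(D+1)\rceil$ gives
$$\mathbb E\,\xi(D,D)^2\le CD^C2^{-t}.$$

Finally, the root carries $d_x$ branches of height $\ell$. For $g$ of degree at most $D$ and a centred target $\psi$,
$$\mathbb E[g\,\psi(\sigma_x)]=\sum_s\nu(s)\psi(s)\sum_{I\ne\emptyset}\Big\langle g,\prod_{i\in I}\rho_i^{s_i}\Big\rangle_\otimes .$$
The term $I=\emptyset$ is absent because $\psi$ is centred. The right side is at most $C\sum_i\xi_i(D,D)\,\|g\|_\otimes$ in absolute value, and $\|g\|_\otimes\le C\|g\|_{\mu_{\mathcal T}}$ by (6.1). ∎

## 7 Remaining Proofs from Section 5: Embedding the Tree in the Graph

We now prove Proposition 5.2. We must be able to vary the state of the tree freely while keeping the graph simple and the profile fixed. *Switches* let each leaf take any value by rewiring a few edges. A *reservoir* of distant vertices restores the profile by changing labels only, so it has no effect on $G$.

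Put $N_1=n^{0.01}$ and $N_2=\lfloor n^{0.2}\rfloor$. At most $N_1$ vertices lie within distance $\ell+1$ of $x$.

### 7.1 The Construction

**Switches.** Fix a label $0\in\mathcal A$. Suppose the depth-$\ell$ neighbourhood of $x$ is a tree $\mathcal T$. For each $i\in\partial$ and each $a\ne0$, independently mark a point $p_{i,a}$. It is uniform among the points of label $0$ whose partner has label $a$ if $a\ne z_i$, or label $0$ if $a=z_i$. Each admissible choice of marks has probability
$$\prod_{i\in\partial}\ \prod_{c\ne z_i}\frac1{m_{0c}}.\tag{7.1}$$

The partners of $i$ and of the points $p_{i,a}$ carry each label exactly once. Let $u_{i,c}$ be the one with label $c$. The *switch pairs* at $i$ then follow this rule:

- $i$ is matched to $u_{i,z_i}$;
- $p_{i,a}$ is matched to $u_{i,a}$ if $a\ne z_i$, and to $u_{i,0}$ if $a=z_i$.

With the points $p$ and $u$ held fixed, this rule defines a matching for every value of $z_i$.

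**Reservoir.** A *flip* is a triple $\gamma=(s,s',t)$, where $s\ne s'$ are patterns in the support of one $\nu_d$, and $t\in\mathcal A^d$. Let $v_\gamma$ be the change in profile when a vertex whose partners have labels $t$ changes its pattern from $s$ to $s'$.

There are $O(1)$ flips. For each one, fix in advance a set of $N_2$ vertices of degree $d$. We take these sets disjoint from each other and from $U\cup\{x\}$. A vertex in the set of $\gamma$ is *active* if its partners have labels $t$ and its pattern is $s$ or $s'$. It is then called *off* or *on*, respectively.

**Separation.** The *special* vertices are those of $\mathcal T$, the owners of the points $p$ and $u$, and the reservoir vertices. A marked configuration is *separated* if:

- the depth-$\ell$ neighbourhood of $x$ is a tree that avoids $U$;
- the special vertices just listed are all distinct;
- the only edges between special vertices are tree pairs and switch pairs.

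### 7.2 Restoring the Profile

Let $c(\tau)$ be the contribution to the profile from the patterns in $\mathcal T$, the tree pairs, and the switch pairs. It depends only on $\mathcal T$ and $\tau$. Fix a reference state $\tau_0$ for each $\mathcal T$.

**Lemma 7.1.** *There are integers $k_\gamma(\tau)$ such that*
$$c(\tau)-c(\tau_0)=\sum_\gamma k_\gamma(\tau)\,v_\gamma,\qquad\sum_\gamma|k_\gamma(\tau)|\le CN_1 .$$

*Proof.* Pass from $\tau_0$ to $\tau$ one pattern or one leaf at a time. Changing a pattern adds some $v_\gamma$.

A change of leaf can be routed through the value $0$. Write $[a,a']$ for the contribution of a pair with labels $a$ and $a'$. Changing $z_i$ from $0$ to $a$ adds
$$\big([\sigma_i,a]-[0,a]\big)-\big([\sigma_i,0]-[0,0]\big).$$
This is zero if $\sigma_i=0$. Otherwise choose supported patterns $s,s'$ of the same degree with $s_1=0$ and $s'_1=\sigma_i$, which is possible because $\pi$ is positive. Choose $t,t'$ that agree except that $t_1=a$ and $t'_1=0$. The change is then $v_{(s,s',t)}-v_{(s,s',t')}$. ∎

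Fix such functions $k_\gamma$. Let $A_\gamma$ be the number of active vertices for $\gamma$. Let $K_\gamma$ be the number of them that are on, plus $k_\gamma(\tau)$.

We put two separated marked configurations in the same class if they agree on:

- $\mathcal T$, the points $p$ and $u$, and all pairs other than switch pairs;
- the sets of active vertices and the numbers $K_\gamma$;
- all patterns outside $\mathcal T$ and the active sets.

All other outcomes form one further class, which is not good.

A member of a class is specified by a state $\tau$ and, for each $\gamma$, a set of $K_\gamma-k_\gamma(\tau)$ active vertices that are on. Every such choice gives a member of the class:

- The profile is unchanged, by Lemma 7.1.
- The graph stays simple and separated. A switch pair joins two distinct special vertices that have no other edge between them.
- The marks stay admissible, by the rule for switch pairs.
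- The active sets are unchanged, because reservoir vertices have no special neighbours.

Within a class, only the switch pairs of $X$ vary, and those at $i$ depend only on $z_i$. The patterns on $U$ are fixed. This proves (ii).

### 7.3 Most Classes Are Good

For $\gamma=(s,s',t)$, put
$$q_\gamma^{\rm off}=\nu(s)\prod_jT(s_j,t_j),\qquad q_\gamma^{\rm on}=\nu(s')\prod_jT(s'_j,t_j).$$
Call a class of separated configurations *good* if it has a member in which, for every $\gamma$, the numbers of off and on vertices are within $N_2^{3/4}$ of $N_2q_\gamma^{\rm off}$ and $N_2q_\gamma^{\rm on}$.

By Lemma 4.1, under $\mathbb P^\star$ a given vertex in the set of $\gamma$ is on with probability $q_\gamma^{\rm on}+O(n^{-1/3})$. Two such vertices are both on with probability $(q_\gamma^{\rm on})^2+O(n^{-1/3})$. The same holds for off. So the counts have variance $O(N_2)$, and by Chebyshev's inequality they are in range except with probability $O(n^{-0.1})$.

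For separation, expose one at a time the pairs at vertices within distance $\ell+1$ of $x$, and then the pairs at reservoir vertices. By Lemma 4.1(b), except with probability
$$O\big(N_2^2/n+N_1|U|/n\big)=O(n^{-0.09}),$$
every exposed pair leads to a new vertex outside the reservoir, and the tree avoids $U$. Both failure bounds transfer to $\mathbb P$ by Lemma 4.1(c).

Now choose the $O(N_1)$ marks one at a time. Each is uniform over $\Omega(n)$ points. Only $O(N_2)$ points lie within distance two of the special vertices found so far. So all marks avoid such points except with probability $O(N_1N_2/n)$. This proves (i).

### 7.4 The Conditional Law

All simple configurations with the given profile are equally likely. By (7.1), the probability of $\tau$ given a class is therefore proportional to
$$\prod_\gamma\binom{A_\gamma}{K_\gamma-k_\gamma(\tau)}\ \prod_{i\in\partial}\prod_{c\ne z_i}\frac1{m_{0c}}.\tag{7.2}$$
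In a good class, every ratio $\binom{A_\gamma}{j-1}/\binom{A_\gamma}{j}$ with $|j-K_\gamma|\le CN_1$ equals $(1+O(N_2^{-1/4}))\,q_\gamma^{\rm on}/q_\gamma^{\rm off}$. So, up to a relative error $O(N_1N_2^{-1/4})=O(n^{-0.04})$, the first product in (7.2) is proportional to
$$\prod_\gamma\big(q_\gamma^{\rm on}/q_\gamma^{\rm off}\big)^{k_\gamma(\tau)}.\tag{7.3}$$

Give a vector of counts the weight $\mathrm{wt}=\prod_s\nu(s)^{n_s}\prod_{a,b}W(a,b)^{m_{ab}/2}$, where $s$ runs over supported patterns. This weight turns sums of vectors into products, and $\mathrm{wt}(v_\gamma)=q_\gamma^{\rm on}/q_\gamma^{\rm off}$. By Lemma 7.1, (7.3) is proportional to
$$\mathrm{wt}(c(\tau))=\prod_{y\in\mathcal T}\nu(\sigma_y)\prod_{\text{tree pairs }uv}W(\sigma_u,\sigma_v)\prod_{i\in\partial}\Big(W(\sigma_i,z_i)\prod_{c\ne z_i}W(0,c)\Big).$$

In the second product of (7.2) we have $m_{0c}=(1+O(n^{-1/3}))\,m\pi_0\pi_cW(0,c)$. The factors $W(0,c)$ cancel, and $\prod_{c\ne z_i}\pi_c^{-1}$ is proportional to $\pi_{z_i}$. What remains is (5.1), with relative error $O(n^{-0.04})$ uniformly in $\tau$. This proves (iii) and completes the proof of Proposition 5.2. ∎

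## 8 Recovery Above the Threshold

Let $\varphi:\mathcal A\to[-1,1]$ have $\pi$-mean zero and be constant on the labels of each supported pattern. Write $\Phi_x$ for its value at $x$.

**Proposition 8.1.** *Suppose $\lambda>0$ satisfies $b\lambda^2>1$, and $\|R_{d_1}\cdots R_{d_k}\|\le C\lambda^k$ for all sequences of degrees. Suppose also that*
$$c_L=\langle\varphi,\,R_{d_1}\cdots R_{d_{L-1}}T\varphi\rangle_\pi$$
*does not depend on the degrees, and that $|c_L|\ge\lambda^L/C$ for large $L$. Then the conclusions of Theorem 3.2(a) hold under $\mathbb P$.*

### 8.1 The Estimator

Let $\beta=\sum_yd_y(d_y-1)=(b+o(1))m$. Fix $\kappa_0\in(1,b\lambda^2)$ and put $L=\lceil2\log_{\kappa_0}n\rceil$.

A *path* from $x$ to $y$ is a partial matching $F$ of $L$ pairs that projects to a self-avoiding path from $x$ to $y$. It need not be contained in $X$. There are $(1+o(1))d_xd_y\beta^{L-1}$ such paths. Define $M_{xx}=0$ and
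$$\chi_e=m\mathbf 1\{e\in X\}-1,\qquad\chi_F=\prod_{e\in F}\chi_e,\qquad M_{xy}=\frac1{d_xd_y\beta^{L-1}c_L}\sum_{F:\,x\to y}\chi_F .$$

This is invariant under permuting the points within each vertex. When $G$ is simple, averaging $\mathbf 1\{F'\subseteq X\}$ over these permutations, for $F'\subseteq F$, gives a constant times a monomial in $G$. So $M_{xy}$ is a polynomial in $G$ of degree at most $L$.

### 8.2 Moments

We compute under $\mathbb P^\star$ using Lemma A.1. It lets us treat patterns and pairs as independent, with weights $\tilde\nu$ and $\tilde W/m$ in place of $\nu$ and $W/m$. Its additive error $\exp(-n^{\Omega(1)})$ is negligible, since all sums below have $n^{O(L)}$ terms of size $n^{O(L)}$.

Let $J=W-\mathbf 1\mathbf 1^\top$. A factor $\chi_e$ becomes $J+O(n^{-1/3})$. A factor $\chi_e^2=1+(m-2)m\mathbf 1\{e\in X\}$ becomes $m(W+O(n^{-1/3}))$.

Consider a chain of $k\le L$ pairs, and sum over the patterns of its interior vertices. Without the perturbations, factors $\chi_e$ give the matrix $R_{d_1}\cdots R_{d_{k-1}}J$. Expanding according to the positions of the perturbations shows that they change this by $O(Ln^{-1/3}\lambda^k)$. Such a chain is therefore $O(\lambda^k)$. In the same way, a chain of factors $\chi_e^2$ is $O(m^k)$, because the matrices $TV_d$ are stochastic.

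It follows that for vertex-disjoint paths $F:x\to y$ and $F':x'\to y'$,
$$\mathbb E^\star[\chi_F\Phi_x\Phi_y]=(1+o(1))c_L,\qquad\mathbb E^\star[\chi_F\chi_{F'}\Phi_x\Phi_y\Phi_{x'}\Phi_{y'}]=(1+o(1))c_L^2.\tag{8.1}$$

**Intersecting paths.** Suppose the common vertices and common pairs of $F$ and $F'$ form $t\ge1$ maximal *segments*, containing $h$ pairs in total. A segment may be a single vertex. We claim that for any function $\Psi$ of the endpoint patterns with $|\Psi|\le1$,
$$|\mathbb E^\star[\chi_F\chi_{F'}\Psi]|\le C^{t}m^h\lambda^{2(L-h)}.\tag{8.2}$$

At most $4t$ unshared pairs meet a segment, and only these can have a point in common with a different pair. Expand their factors $m\mathbf 1\{e\in X\}-1$, obtaining at most $2^{4t}$ terms. A term that uses a point twice vanishes, and Lemma A.1 applies to the others.

Fix the patterns at the ends of the paths, of the segments, and of the expanded pairs. There are at most $C^t$ ways to do so. Each expanded pair contributes $O(1)$. The other pairs form $O(t)$ chains, each wholly shared or wholly unshared, and the chain bounds give (8.2).

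**Counting.** Given $F$, we describe a segment by its location in $F$, its orientation and position in $F'$, and the points that $F'$ uses at its ends. This gives at most $CL^3$ choices per segment. The other $L+1-h-t$ vertices of $F'$, with their points, can be chosen in at most $C\beta^{L+1-h-t}$ ways.

Fix the ends of $F$ and the descriptions of the segments. Sum (8.2) over $F$ and $F'$, and divide by $(\beta^{L-1}c_L)^2$. The result is at most
$$C^t\beta^{2-t}(\beta\lambda^2/m)^{-h}\le C^t\beta^{2-t}\kappa_0^{-h}.\tag{8.3}$$

Suppose first that both paths run from $x$ to $y$. If $t=1$ then $F=F'$ and $h=L$, which contributes $o(1)$. Otherwise the segments containing $x$ and $y$ are described by their lengths $h_1,h_2$ and $O(1)$ further choices. Thus
$$\mathbb E^\star M_{xy}^2\le o(1)+C\sum_{h_1,h_2\ge0}\kappa_0^{-h_1-h_2}\sum_{t\ge2}(CL^3/\beta)^{t-2}=O(1).$$

Next let $Z=\Phi^\top M\Phi$. By (8.1), $\mathbb E^\star Z=(1+o(1))n^2$, and disjoint paths contribute at most $(1+o(1))n^4$ to $\mathbb E^\star Z^2$. By (8.3), intersecting paths contribute $O(n^3L^3)$. Since $\mathbb P\le C\,\mathbb P^\star$, we conclude that
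$$\mathbb E_{\mathbb P}M_{xy}^2=O(1),\qquad\mathbb E_{\mathbb P}(Z-n^2)^2=o(n^4).\tag{8.4}$$
This proves the assertion about polynomials.

### 8.3 The Algorithm

Choose any matching $X$ that projects to $G$. Colour the vertices at random with $L+1$ colours. The sum of $\chi_F$ over the paths from $x$ to $y$ whose vertices have distinct colours can be computed in time $2^Ln^{O(1)}$, by dynamic programming over the current point and the set of colours used.

Every path has distinct colours with the same probability, which is at least $e^{-L-1}$. Rescaling therefore gives an unbiased estimate of $M_{xy}$. Since $\sum_v|\chi_{uv}|\le2m$ for every point $u$, this estimate is bounded by $mC^L=n^{O(1)}$. Averaging polynomially many repetitions gives, with high probability, a matrix $\tilde M$ within $1/n$ of $M$ in every entry.

By (8.4), with probability at least $1/2$ we have $\|\tilde M\|_F\le Cn$ and $\Phi^\top\tilde M\Phi\ge n^2/2$. The latter implies $\|\tilde M^\top\Phi\|\ge n^{3/2}/2$. Draw a standard Gaussian vector $\zeta$. With constant probability, $|\langle\tilde M\zeta,\Phi\rangle|=\Omega(n^{3/2})$ and $\|\tilde M\zeta\|=O(n)$. The output $\tilde M\zeta/\|\tilde M\zeta\|$ therefore achieves weak recovery. This proves Proposition 8.1. ∎

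The algorithm does not use the profile, so it also succeeds when the profile is random and typical with high probability.

## 9 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Here $V_d=I$, so every $R_d$ equals $T-\mathbf 1\pi^\top$ and $\kappa=b\lambda^2$. Part (b) is Theorem 3.1.

For (a), note that $T$ is self-adjoint in $L^2(\pi)$. Let $\varphi$ be a mean-zero eigenfunction with eigenvalue $\pm\lambda$. Then $|c_L|=\lambda^L\|\varphi\|_\pi^2$, and Proposition 8.1 applies. ∎

*Proof of Theorem 3.3.* Each label $a$ has a tail $a^-$ and a head $a^+$ in $H$. For $g:\mathcal A\to\mathbb R$, let $Sg(i)$ be the sum of $g$ over the $d$ labels of a vertex in community $i$. Define
$$(\mathcal Bg)(a)=Sg(a^+)-g(\bar a).$$
The matrix $R_d$ annihilates constants, and it equals $(1-\varepsilon)\mathcal B/(d-1)$ on mean-zero functions.

For a mean-zero function $g_0$, put $g_k=\mathcal B^kg_0$ and $h_k=Sg_k$. Then $h_k\perp\mathbf 1$, and
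$$g_{k+2}(a)=g_k(a)+h_{k+1}(a^+)-h_k(a^-),\qquad h_{k+2}=Hh_{k+1}-(d-1)h_k .$$
Diagonalize $H$ in the second recurrence. This gives $\|h_k\|=O((k+1)|\mu|^k)$ in general, and $\|h_k\|=O(|\mu|^k)$ if $|\lambda_H|>2\sqrt{d-1}$. Since $|\mu|>1$, the first recurrence gives the same bounds for $g_k$.

Set $\lambda=(1-\varepsilon)|\mu|/(d-1)$. We have shown that $\kappa\le(d-1)\lambda^2$, so (b) follows from Theorem 3.1.

In case (a) we must have $|\lambda_H|>2\sqrt{d-1}$. So $\|R_d^k\|\le C\lambda^k$, and the other root $\mu'$ has smaller modulus than $\mu$. Let $h\perp\mathbf 1$ be an eigenvector for $\lambda_H$ with $\|h\|_\infty=1$. Take $\varphi(a)=h(a^-)$ and $g_0(a)=h(a^+)$. Then
$$c_L=\frac{(1-\varepsilon)^L}{qd\,(d-1)^{L-1}}\langle h,h_{L-1}\rangle,\qquad h_0=\lambda_Hh,\qquad h_1=(\lambda_H^2-d)h.$$
Solving the recurrence, the coefficient of $\mu^kh$ in $h_k$ is $(\mu^2-1)/(\mu-\mu')$, which is nonzero. Hence $|c_L|\ge\lambda^L/C$ for large $L$, and Proposition 8.1 applies. ∎

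## Appendix A: Tool Box

**Lemma A.1.** *For each typical profile there is a complex measure $\varpi$ on complex weights $(\tilde\nu,\tilde W)$ with the following properties. It has total mass $1+o(1)$ and total variation $O(1)$. On its support, all entries of $\tilde\nu-\nu$ and $\tilde W-W$ are $O(n^{-1/3})$. For $|Y|\le\log^2n$, the probability (4.1) equals*
$$\int\prod_{y\in Y}\tilde\nu(\sigma_y)\prod_{uv\in F}\frac{\tilde W(\sigma_u,\sigma_v)}m\,d\varpi\ \pm\ \exp(-\Omega(n^{1/3})).$$

*Proof.* For an integer $r=\Theta(n)$, Cauchy's formula gives
$$(r)_f=\int_{-\pi}^{\pi}z^f\,\frac{r!\,e^z}{2\pi z^r}\,dt,\qquad z=re^{it}.$$
By Stirling's formula, the density has modulus $O(\sqrt r)\,e^{-|z-r|^2/(2r)}$. So this measure has mass one and total variation $O(1)$. Its variation on $\{|z-r|>n^{2/3}\}$ is $\exp(-\Omega(n^{1/3}))$.

Also $1/(r)_f=\mathbb E\,\Gamma^{-f}$ for $\Gamma\sim\mathrm{Gamma}(r+1)$ and $f\le r$. The variable $\Gamma$ obeys the same tail bound around $r$.

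Apply these identities to each falling factorial in (4.1), and take the product measure. Let $z_{aa}$ be twice the variable attached to $m_{aa}/2$. This gives the stated formula exactly, with
$$\tilde\nu(s)=z_s/\Gamma_d,\qquad\tilde W(a,b)=m\,z_{ab}/(\Gamma_a\Gamma_b),$$
and with $\tilde\nu=0$ on unsupported patterns.

Now discard the region where some variable is more than $n^{2/3}$ from its centre. With respect to the variation measure, the integrand has $L^2$ norm at most $n^{O(\log^2n)}$. By Cauchy–Schwarz, the discarded part is $\exp(-\Omega(n^{1/3}))$. ∎

## Appendix B: The Hard Region Contains a Gap

Consider the $100$-regular block model with $q=10^4$ equal communities and exact edge counts for
$$W(a,b)=0.9+0.1\,q\,\mathbf 1\{a=b\}.$$
Here $\lambda=0.1$ and $b\lambda^2=0.99$, so recovery is low-degree hard. We show that exhaustive search succeeds.

The planted partition has at least $5n$ edges inside communities. For another balanced partition, let $o_{ac}$ be the fraction of vertices lying in planted community $a$ and in its class $c$. Suppose that $\sum_{a,c}o_{ac}^2\le2/q^2$. Then the sum of $W(\sigma_u,\sigma_v)$ over unordered pairs of points in a common class is at most $m^2/q$.

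By (4.1) and the bound $(r)_f\ge(r/e)^f$,
$$\mathbb P^\star(F\subseteq X\mid\sigma)\le\prod_{uv\in F}\frac{8W(\sigma_u,\sigma_v)}m .$$
So this partition has at least $5n$ internal edges with probability at most
$$\frac{(8m/q)^{5n}}{(5n)!}\le(160e/q)^{5n}=o(q^{-n}).$$

By a union bound and Lemma 4.1(c), with high probability every balanced partition with at least $5n$ internal edges has $\sum_{a,c}o_{ac}^2>2/q^2$. This forces $o_{ac}>2/q^2$ for some $a$ and $c$. Exhaustive search finds such a partition, and the normalized indicator of a random one of its classes achieves weak recovery.
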